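# An All-or-Nothing Lower Bound for Mini-Batch Dual Coordinate Methods

Claude

*Autonomous unpublished manuscript*

**Abstract.** Accelerated mini-batch SDCA and its successors touch the data only by computing predictions and by summing weighted examples over a batch. We determine how fast any method built from these two operations can solve ridge regression with $n$ examples and condition number $\kappa\ge n$. With $n$ matrix–vector products one can read the examples one by one. Our main result is that, once $\kappa/n$ exceeds a constant, a method limited to $0.99n$ products must process $\Omega(\sqrt{n\kappa}\log(1/\epsilon))$ examples. This holds even if the method has unlimited memory and sees all $n$ residuals before choosing each batch. We deduce the optimal number of iterations for every batch size, up to a universal constant.

## 1 Introduction

We study ridge regression. Let $V\in\mathbb R^{n\times d}$ have rows $v_1,\dots,v_n$ with $\|v_i\|\le1$, and let $y\in\mathbb R^n$. The objective is

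$$P(x)=\frac1{2n}\sum_{i=1}^n(x^\top v_i-y_i)^2+\frac\lambda2\|x\|^2 .$$

Write $x^*$ for its minimizer and $\kappa=1/\lambda$. We call $x$ *$\epsilon$-accurate* if $P(x)-P(x^*)\le\epsilon\,(P(0)-P(x^*))$, and we put $\ell=\log(1/\epsilon)$.

A dual coordinate method keeps one variable $\alpha_i$ per example and maintains the vector $V^\top\alpha$. Its mini-batch version changes $m$ of these variables in each iteration. Shalev-Shwartz and Zhang (2013) showed that their accelerated mini-batch method, ASDCA, needs about

$$\frac nm+\sqrt{\frac{n\kappa}m}+\frac\kappa m$$

iterations, up to logarithms. Mini-batch Katyusha (Allen-Zhu, 2018) improves this to $O\big(((n+\sqrt{n\kappa})/m+\sqrt\kappa)\,\ell\big)$.

For sums of general convex functions, $\sqrt{n\kappa}\,\ell$ gradient evaluations are necessary (Woodworth and Srebro, 2016). For linear predictors, which are the main application of these methods, the same statement is false. The gradient of one loss reveals the example $v_i$, so $n$ evaluations reveal the whole problem. The lower bound of Arjevani and Shamir (2016) for linear predictors therefore restricts the form of the algorithm.

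A mini-batch sum, however, does not reveal its terms. We show that this fact alone restores the lower bound. Our algorithms know $y$ and $\lambda$, may be randomized, and have unlimited memory and computing power. They reach $V$ through two kinds of calls.

- A *prediction call* submits a list of vectors $x\in\mathbb R^d$ and receives $Vx$ for each.
- An *update call* submits a batch $I\subseteq\{1,\dots,n\}$ and a list of vectors $\beta\in\mathbb R^n$ supported on $I$. It receives $V^\top\beta=\sum_{i\in I}\beta_iv_i$ for each.

Every submitted vector counts as one *product*. The *work* is the sum of the batch sizes of the update calls. Predictions cost no work, although they involve all the examples. Budgets on products, work and iterations must hold on every run.

> **Procedure: Generic Mini-Batch Method**
>
> **Parameters:** batch size $m$; width $s$
>
> **Iterate:** for $t=1,2,\dots$
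>
> - Make a prediction call with at most $s$ vectors.
> - Using everything seen so far, choose a batch $I$ with $|I|\le m$.
> - Make an update call on $I$ with at most $s$ vectors.
>
> **Output** any vector $\hat x$.

Width $s=1$ covers ASDCA and Katyusha, and with $m=n$ it covers accelerated gradient descent and conjugate gradients. It also covers greedy and adaptive batch selection, because one prediction yields the entire dual gradient.

Section 2 states our results, and Section 3 interprets them for a parallel machine. Section 4 contains the proofs, and Section 5 discusses related work.

## 2 Main Results

Our main result says that saving any fixed fraction of the $n$ products needed to read the data already costs the full accelerated amount of work.

**Theorem 1.** *For every $\delta\in(0,1)$ there is a constant $C=C(\delta)$ with the following property. If $n\ge C$ and $\kappa\ge Cn$, there is a distribution over problems with $d=n$ on which every algorithm with at most $(1-\delta)n$ products and work at most $W$ satisfies*

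$$P(\hat x)-P(x^*)>\frac1C\exp\Big(-\frac{CW}{\sqrt{n\kappa}}\Big)\,P(0)$$

*with probability at least $2/3$. In particular, for $\epsilon\le C^{-2}$, an algorithm that is $\epsilon$-accurate with probability $2/3$ needs $W\ge\sqrt{n\kappa}\,\ell/(2C)$.*

Such an algorithm may receive $(1-\delta)n^2$ real numbers about an $n\times n$ matrix, so the bound does not come from counting measurements. It comes from the sparsity of the dual updates.

Let $T^*$ be the least number of iterations in which a generic mini-batch method is $\epsilon$-accurate with probability $2/3$ on every problem with parameters $n$ and $\kappa$, in every dimension.

**Theorem 2.** *There is a universal $\epsilon_0>0$ such that for all $1\le s\le m\le n\le\kappa$ and $\epsilon\le\epsilon_0$,*

$$T^*=\Theta\left(\min\left\{\frac ns\ ,\ \frac{\sqrt{n\kappa}\,\ell}{m}+\Big(\frac{\kappa\ell^2}{s}\Big)^{1/3}\right\}\right).$$

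*The implied constants are universal.*

Consider $s=1$ and $\kappa\ell^2\le n^3$. Batches smaller than $\sqrt{\kappa/n}\,\ell$ gain only a constant factor over reading the data. Beyond that size the speed-up is linear in $m$, until

$$m^*=\sqrt n\,(\kappa\ell^2)^{1/6},$$

after which larger batches do not help. The method that attains the bound uses predictions only on its current batch. Hence greedy selection improves the worst case by at most a constant factor.

Table 1 compares the bounds in the two regimes with $\kappa\ge n$ considered by Shalev-Shwartz and Zhang.

| Method | $\lambda n=1$ | $\lambda n=1/m$ |
|---|---|---|
| ASDCA | $n/\sqrt m$ | $n$ |
| Katyusha | $n/m+\sqrt n$ | $n/\sqrt m+\sqrt{nm}$ |
| Optimal | $n/m+n^{1/3}$ | $n/\sqrt m+(nm)^{1/3}$ |

*Table 1: Iterations for $s=1$, omitting constants and logarithms.*

Table 2 shows the least possible work as a function of the number of products allowed. The work stays at one level over the whole middle range and then collapses.

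| Products allowed | Least work |
|---|---|
| fewer than $c\,(\kappa\ell^2)^{1/3}$ | no method exists |
| from $C(\kappa\ell^2)^{1/3}$ to $0.99n$ | $\Theta(\sqrt{n\kappa}\,\ell)$ |
| $n$ | at most $n$ |

*Table 2: Work against products, for large $n$, small $\epsilon$, $\kappa\ge Cn$ and $\kappa\ell^2\le cn^3$. Here $c$ and $C$ are universal.*

The lower bounds hold for any class of losses that contains the squared loss. For $m\le\sqrt n$ they are matched by the better of Katyusha and reading the data. In that range Theorem 2 therefore also gives the complexity of linear prediction with arbitrary known convex $1$-smooth losses.

## 3 Parallel Implementation

Shalev-Shwartz and Zhang describe two ways to spread an iteration over $s$ nodes. If the examples are divided, each node returns the sum over its share of the batch. If the features are divided, each node returns partial inner products. When the partial results are added up, both implementations have width one. When they are all retained, both have width $s$.

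Theorem 2 thus limits what the extra messages can buy. They reduce the cube-root term by at most a factor of order $s^{1/3}$. They do not change the term $\sqrt{n\kappa}\,\ell/m$ until the number of vectors collected is comparable to $n$.

The theorems also settle the trade-off between communication and computation at width one. Suppose an iteration with a batch of size $m\ge1$ takes time $c_0+c_1m$, and let the batch size vary adaptively. For large $n$ and $\kappa/n$ and small $\epsilon$, the optimal total time is

$$\Theta\Big(\min\big\{(c_0+c_1)n,\ \ c_0(\kappa\ell^2)^{1/3}+c_1\sqrt{n\kappa}\,\ell\big\}\Big).$$

For the upper bound, read the data or use batches of size $\lceil m^*\rceil$. For the lower bound, a time budget below a small multiple of $(c_0+c_1)n$ allows only a small multiple of $n$ iterations. Theorem 1 then bounds the work, and Theorem 2 with $m=n$ bounds the number of iterations. Only calls are charged in this accounting.

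## 4 Proofs

Until the end of the proof of Theorem 1, constants depend only on $\delta$, and both $n$ and $\kappa/n$ are large in terms of $\delta$. We write $\Pi_E$ for the orthogonal projection onto a subspace $E$.

Define $\rho\in(0,1)$ by $(1-\rho)^2=4\rho n/\kappa$. Then $\rho\ge1/2$ and $\sqrt{n/\kappa}\le1-\rho\le2\sqrt{n/\kappa}$. Let $U$ be a Haar-distributed $n\times n$ orthogonal matrix, fix a unit vector $y_0$, and set

$$V=\tfrac12(\mathrm{Id}-U^\top),\qquad A=\mathrm{Id}-\rho U,\qquad z=A^{-1}y_0 .$$

The rows of $V$ have norm at most one. An update product is equivalent to learning $U\beta$, and a prediction is equivalent to learning $U^\top x$. We first show that $z$ is hard to find, and then reduce this task to ridge regression.

Call a product a *step* if its answer does not follow by linearity from the earlier ones. Each step reveals a relation $Uq_t=h_t$ between unit vectors. Let $Q_t$ and $H_t$ be the orthogonal complements of $q_1,\dots,q_t$ and of $h_1,\dots,h_t$, respectively. There are two types of step.

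- In a *forward* step, $q_t$ is the normalized projection of $\beta$ onto $Q_{t-1}$, and $h_t$ is revealed.
- In a *backward* step, $h_t$ is the normalized projection of $x$ onto $H_{t-1}$, and $q_t$ is revealed.

By invariance of Haar measure and induction, given the first $t$ steps, $U$ restricts to a uniformly random isometry from $Q_t$ onto $H_t$. So the vector revealed at step $t$ is uniform on the unit sphere of $H_{t-1}$ or $Q_{t-1}$. We call a quantity *predictable* at step $t$ if the first $t-1$ steps determine it.

Put $N=\lceil\delta n/2\rceil$. Lemmas 1–4 concern an arbitrary deterministic adaptive sequence of calls with $n-N$ steps and work at most $\overline W$. All the spheres then lie in subspaces of dimension at least $N$. If $u$ is uniform on such a sphere and $\|e\|\le1$, then $\xi=\langle e,u\rangle$ satisfies

$$\mathbb E\xi=0,\qquad \mathbb E\xi^2\le1/N,\qquad \mathbb E\exp(\theta\xi)\le\exp(\theta^2/2N). \tag{1}$$

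The first lemma eliminates the explored directions from the equation $z=y_0+\rho Uz$. Write $\zeta_t=\Pi_{Q_t}z$.

**Lemma 1.** *There are vectors $f_t\in Q_t$ and linear maps $M_t:H_t\to Q_t$, determined by the first $t$ steps, with $f_0=y_0$ and $M_0=\rho\,\mathrm{Id}$, such that $\Delta_t=\mathrm{Id}-M_t^\top M_t$ is positive definite on $H_t$ and*

$$\zeta_t=f_t+M_tU\zeta_t. \tag{2}$$

*Moreover, with*

$$\omega_t=\langle q_t,M_{t-1}h_t\rangle,\qquad b_t=\frac{\langle q_t,f_{t-1}\rangle}{1-\omega_t},\qquad D_t=\langle h_t,\Delta_{t-1}h_t\rangle\in[0,1],$$

*we have*

$$f_t=f_{t-1}+b_t(M_{t-1}h_t-q_t), \tag{3}$$

$$\|f_t\|^2=\|f_{t-1}\|^2+2b_t\langle f_{t-1},M_{t-1}h_t\rangle-b_t^2D_t, \tag{4}$$

$$\operatorname{tr}\Delta_t\le\operatorname{tr}\Delta_{t-1}+\frac{2\langle q_t,M_{t-1}\Delta_{t-1}h_t\rangle}{1-\omega_t}. \tag{5}$$

*Proof.* We use induction, dropping indices and marking the new objects with primes. Since $\|M\|<1$, we have $|\omega|<1$.

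**Step 1.** For $x\in H'$ define $Jx=x+h\langle q,Mx\rangle/(1-\omega)$. Write $\zeta=cq+\zeta'$, so that $U\zeta=ch+U\zeta'$. The inner product of (2) with $q$ gives

$$c=b+\langle q,MU\zeta'\rangle/(1-\omega).$$

Hence $U\zeta=bh+JU\zeta'$. Projecting (2) onto $Q'$ shows that it persists with

$$f'=\Pi_{Q'}(f+bMh),\qquad M'=\Pi_{Q'}MJ .$$

Since $\langle q,f+bMh\rangle=b$, we obtain (3) and $\|f'\|^2=\|f+bMh\|^2-b^2$, which is (4).

**Step 2.** For $x\in H'$, both $\langle q,MJx\rangle$ and $\langle h,Jx\rangle$ equal $\langle q,Mx\rangle/(1-\omega)$. Therefore

$$\|x\|^2-\|M'x\|^2=\|Jx\|^2-\|MJx\|^2 .$$

So $\Delta'=J^\top\Delta J$, which is positive definite because $J$ is injective.

**Step 3.** We can write $Jx=x+h\langle g,x\rangle$, where $g=(M^\top q-\omega h)/(1-\omega)\in H'$. Thus

$$\operatorname{tr}\Delta'=\operatorname{tr}\Delta-D+2\langle h,\Delta g\rangle+D\|g\|^2 .$$

Here $\langle h,\Delta g\rangle=(\langle q,M\Delta h\rangle-\omega D)/(1-\omega)$ and $\|g\|^2\le(1+\omega)/(1-\omega)$. After substitution the terms containing $D$ cancel, leaving (5). ∎

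Our aim is to show that $\|f_t\|$ decays slowly. Let $\hat f_t=f_t/\|f_t\|$. Here and below, a ratio with zero denominator is read as zero. Define

$$Y_t=\langle q_t,\hat f_{t-1}\rangle\langle\hat f_{t-1},M_{t-1}h_t\rangle,\qquad Z_t=\frac{\langle q_t,M_{t-1}\Delta_{t-1}h_t\rangle}{\operatorname{tr}\Delta_{t-1}},$$

$$a_t=1[t\text{ backward}]\,\langle q_t,\hat f_{t-1}\rangle,\qquad \pi_t=1+\frac{2Y_t}{1-\omega_t}-\frac{a_t^2D_t}{(1-\omega_t)^2}.$$

Then (4) reads

$$\|f_t\|^2=\pi_t\|f_{t-1}\|^2-1[t\text{ forward}]\,b_t^2D_t. \tag{6}$$

Write $\pi(t_0,t)=\prod_{t_0<\tau\le t}\pi_\tau$. The next lemma shows that these factors, which include the whole contribution of the backward steps to (6), amount to a constant over the entire run.

**Lemma 2.** *Let $C_1=10^3/\delta$ and $\Lambda=\exp(16C_1)$. With probability at least $0.95$, the following hold for all $t_0\le t$:*

$$|\omega_t|\le\tfrac1{10},\qquad \sum_\tau(\omega_\tau^2+a_\tau^2)\le C_1,\qquad \Lambda^{-1}\le\pi(t_0,t)\le\Lambda,\qquad \operatorname{tr}\Delta_t\le\Lambda(1-\rho^2)n .$$

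*Proof.* Each of $\omega_t,Y_t,Z_t,a_t$ is the inner product of the revealed vector with a predictable vector of norm at most one. So (1) applies conditionally. We have $n/N\le2/\delta$. Markov's inequality, Kolmogorov's maximal inequality for martingales, and a union bound show that with probability at least $0.95$:

- $\sum_t(\omega_t^2+Y_t^2+Z_t^2+a_t^2)\le C_1$;
- all partial sums of $(Y_t)$ and of $(Z_t)$ are at most $C_1$ in absolute value;
- all four variables are at most $1/10$ in absolute value at every step.

On this event $|\log\pi_t-2Y_t|\le12(\omega_t^2+Y_t^2+a_t^2)$. By (5), also

$$\log(\operatorname{tr}\Delta_t/\operatorname{tr}\Delta_{t-1})\le2Z_t+2(\omega_t^2+Z_t^2).$$

Summing these bounds and using $\operatorname{tr}\Delta_0=(1-\rho^2)n$ proves the lemma. ∎

We now bring in the batch sizes. Let $\sigma=\lfloor c_*n\rfloor$, where $c_*>0$ is small enough that, for large $n$,

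$$n\binom n\sigma\,9^{4\sigma}\exp(-N/32)\le0.01. \tag{7}$$

Cut the steps into consecutive *blocks* $(t_0,t_1]$. Each block is as long as possible subject to two conditions:

- it has at most $\sigma$ steps;
- the update calls whose first step lies in $(t_0+1,t_1]$ have total batch size at most $\sigma$.

Whether a step opens a new block is predictable. For every block but the last, either it has $\sigma$ steps, or the update calls starting in $(t_0+1,t_1+1]$ have total batch size above $\sigma$. These intervals are disjoint, so the number of blocks is at most

$$K=1+(n+\overline W)/\sigma .$$

The following lemma is the key point. It says that a whole block achieves no more than a constant number of dense products could.

**Lemma 3.** *There is a constant $C_2$ such that, with probability at least $0.9$, the conclusions of Lemma 2 hold and every block satisfies*

$$\sum_{t_0<t\le t_1}b_t^2\le C_2\|f_{t_0}\|^2 .$$

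*Proof.* Sum (3) over the block and take the inner product with $q_t$. The $q_\tau$ are orthonormal and $f_{t_1}\perp q_t$, so

$$b_t=\langle q_t,\ f_{t_0}+u_{\rm b}+u_{\rm f}\rangle\qquad(t_0<t\le t_1). \tag{8}$$

Here $u_{\rm b}$ and $u_{\rm f}$ are the sums of $b_\tau M_{\tau-1}h_\tau$ over the backward and the forward steps of the block.

**Step 1: backward steps.** For a step $\tau$ in the block $(t_0,t_1]$, put

$$\gamma_\tau=\min\big\{1,\ \|f_{\tau-1}\|/(\sqrt\Lambda\,\|f_{t_0}\|)\big\}.$$

This weight is predictable, and so is $h_\tau$ when $\tau$ is backward. Hence $X_t=\sum_{\tau\le t}\gamma_\tau a_\tau M_{\tau-1}h_\tau$, summed over all blocks, is a vector martingale with $\mathbb E\|X_t\|^2\le2/\delta$. By Doob's inequality, $\max_t\|X_t\|\le C_1$ with probability at least $0.99$.

On the event of Lemma 2, (6) gives $\|f_{\tau-1}\|^2\le\Lambda\|f_{t_0}\|^2$. So for backward $\tau$,

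$$b_\tau=\sqrt\Lambda\,\|f_{t_0}\|\,\gamma_\tau\Big(a_\tau+\frac{a_\tau\omega_\tau}{1-\omega_\tau}\Big).$$

Also $\sum_\tau|a_\tau\omega_\tau|/(1-\omega_\tau)\le C_1$. Therefore $\|u_{\rm b}\|\le3C_1\sqrt\Lambda\,\|f_{t_0}\|$ in every block.

**Step 2: locating the directions $q_t$.** We may generate the steps as follows without changing their law. Draw independent standard Gaussian vectors $g_1,g_2,\dots$ in advance. In a backward step let $q_t$ be the normalization of $\Pi_{Q_{t-1}}g_t$. In a forward step draw $h_t$ with fresh randomness.

Fix a time $t_0$, and condition on the first $t_0$ steps and on all the $g_t$. For each $S\subseteq\{1,\dots,n\}$ of size $\sigma$, let $E_S$ be the projection onto $Q_{t_0}$ of the span of:

- the coordinate vectors indexed by $S$;
- the vectors $g_{t_0+1},\dots,g_{t_0+\sigma}$;
- if step $t_0+1$ belongs to an update call, the directions $q_t$ of that call with $t_0<t\le t_0+\sigma$.

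The last directions are already determined, since the vectors of a call are submitted together. Thus $E_S$ is a fixed subspace of dimension at most $3\sigma$.

If $(t_0,t_1]$ is a block, choose $S$ to contain the batches of the update calls starting in $(t_0+1,t_1]$. Then every $q_t$ in the block lies in $E_S$. This follows by induction from

$$\Pi_{Q_{t-1}}u=\Pi_{Q_{t_0}}u-\sum_{t_0<\tau<t}\langle q_\tau,u\rangle q_\tau ,$$

applied to $u=g_t$ or to a vector $u$ supported on $S$.

**Step 3: forward steps.** Let $F$ have the $\sigma$ columns $1[\tau\text{ forward}]\,M_{\tau-1}h_\tau$ for $t_0<\tau\le t_0+\sigma$, with zero columns beyond the last step. Under our conditioning, each forward $h_\tau$ is still uniform given the past. For fixed unit vectors $e$ and $w$, iterating (1) gives

$$\Pr[\langle e,Fw\rangle>1/4]\le\exp(-N/32).$$

Take $1/4$-nets of the unit spheres of $E_S$ and $\mathbb R^\sigma$, of sizes at most $9^{3\sigma}$ and $9^\sigma$. The norm of $\Pi_{E_S}F$ is at most twice the maximum of $\langle e,Fw\rangle$ over these nets. By (7), with probability at least $0.99$, we have $\|\Pi_{E_S}F\|\le1/2$ for all $t_0$ and $S$.

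**Step 4.** Let $b$ be the vector of the $b_t$ in a block. Bessel's inequality applied to (8) gives

$$\|b\|\le\|f_{t_0}\|+\|u_{\rm b}\|+\|\Pi_{E_S}u_{\rm f}\|\le(1+3C_1\sqrt\Lambda)\|f_{t_0}\|+\tfrac12\|b\| .$$

The lemma follows with $C_2=4(1+3C_1\sqrt\Lambda)^2$. ∎

**Lemma 4.** *There is a constant $C_3$ such that, with probability at least $0.8$,*

$$\min_t\|f_t\|^2\ge\frac1{C_3}\exp\Big(-\frac{C_3\overline W}{\sqrt{n\kappa}}\Big).$$

*Proof.* Put $\eta=\Lambda(1-\rho^2)n/N=O(\sqrt{n/\kappa})$. At a forward step with $\operatorname{tr}\Delta_{t-1}\le\eta N$, the conditional mean of $D_t$ is at most $\eta$. Also, $\sqrt{D_t}$ is a $1$-Lipschitz function of $h_t$. Since $n$ and $\kappa/n$ are large, concentration on the sphere shows that with probability at least $0.99$ all such steps satisfy

$$D_t\le1/(2\Lambda C_2). \tag{9}$$

For $t$ in the block $(t_0,t_1]$, define the predictable weight

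$$\chi_t=1[t\text{ forward}]\,\langle q_t,f_{t-1}\rangle^2/\|f_{t_0}\|^2 .$$

Sum $\chi_tD_t$ over those $t$ for which $\operatorname{tr}\Delta_{t-1}\le\eta N$ and $\sum_{\tau\le t}\chi_\tau\le2C_2K$. Both conditions are predictable, so the sum has expectation at most $2C_2K\eta$. With probability at least $0.95$ it is at most $40C_2K\eta$.

Assume these two events and that of Lemma 3. At a forward step, $\chi_t$ and $b_t^2/\|f_{t_0}\|^2$ are within a factor of two of each other. So the two conditions hold at every step, and $\sum_t\chi_tD_t\le40C_2K\eta$.

Unrolling (6) within a block gives

$$\|f_t\|^2=\pi(t_0,t)\Big(\|f_{t_0}\|^2-\sum_{\substack{t_0<\tau\le t\\ \tau\text{ forward}}}\frac{b_\tau^2D_\tau}{\pi(t_0,\tau)}\Big).$$

By (9) and Lemma 3, the subtracted sum is at most $\|f_{t_0}\|^2/2$. Since $1-x\ge\exp(-2x)$ on $[0,1/2]$,

$$\|f_t\|^2\ge\pi(t_0,t)\,\|f_{t_0}\|^2\exp\Big(-4\Lambda\sum_{t_0<\tau\le t}\chi_\tau D_\tau\Big).$$

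Multiply these inequalities over the blocks. The factors $\pi$ combine into the single factor $\pi(0,t)\ge1/\Lambda$. Hence

$$\|f_t\|^2\ge\Lambda^{-1}\exp(-160\Lambda C_2K\eta).$$

Finally, $K\eta=O(1+\overline W/\sqrt{n\kappa})$. ∎

**Proof of Theorem 1.** We may fix the random bits of the algorithm. Suppose first that $\kappa\le\delta^2n^3/100$. Put $k=\lceil1/(1-\rho)\rceil$, so that $k\le2\sqrt{\kappa/n}\le\delta n/5$. Choose the labels

$$y=\sum_{j=0}^{k-1}U^jy_0 .$$

**Step 1: the initial value.** For Haar orthogonal $U$ and $1\le j\le n/2$, the mean of $\operatorname{tr}U^j$ is $1$ for even $j$ and $0$ for odd $j$ (Diaconis and Evans, 2001). By invariance under conjugation, $\mathbb E\langle y_0,U^jy_0\rangle\le1/n$ for these $j$. So $\mathbb E\|y\|^2\le k+k^2/n\le2k$, and $P(0)\le10k/n$ with probability at least $0.9$.

**Step 2: extending the run.** Consider the following sequence of calls.

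1. Make update calls on $y_0,Uy_0,\dots,U^{k-1}y_0$. These determine $y$.
2. Run the algorithm, obtaining $\hat x$.
3. Make a prediction call on $\hat x$ and an update call on $A^\top\hat x$. Let $t^*$ be the number of steps so far.
4. Make $k$ update calls, each on the current vector $f_t$.
5. Add arbitrary backward steps until there are $n-N$ steps.

The first four stages use at most $(1-\delta)n+2k+2\le n-N$ products. The work is at most $\overline W=W+(2k+1)n\le W+5\sqrt{n\kappa}$. Assume the event of Lemma 4 for this sequence.

**Step 3: from $P$ to $z$.** The matrices $A$, $A^\top$ and $U$ commute, and our choice of $\rho$ gives $AA^\top=4\rho(V^\top V+\lambda n\,\mathrm{Id})$. Also $V^\top y=\frac12(\mathrm{Id}-U^k)y_0$. Therefore

$$P(\hat x)-P(x^*)=\frac{\|A^\top(\hat x-x^*)\|^2}{8\rho n},\qquad A^\top x^*=2\rho(z-U^kz).$$

The space $Q_{t^*}$ is orthogonal to $A^\top\hat x$ and to $U^jy_0$ for $j<k$. Since $z=\sum_{j<k}\rho^jU^jy_0+\rho^kU^kz$, we get

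$$\Pi_{Q_{t^*}}A^\top(\hat x-x^*)=2\rho(\rho^{-k}-1)\,\zeta_{t^*}.$$

As $\rho^{-k}\ge\exp(1)$ and $\rho\ge1/2$, it follows that $P(\hat x)-P(x^*)\ge\|\zeta_{t^*}\|^2/(2n)$.

**Step 4: from $z$ to $f_t$.** By (2), $\|\zeta_t-f_t\|\le\|\zeta_t\|$, which means $\langle\hat f_t,z\rangle\ge\|f_t\|/2$. In the fourth stage $q_{t+1}=\hat f_t$, and these $k$ vectors are orthonormal in $Q_{t^*}$. Hence

$$\|\zeta_{t^*}\|^2\ge\frac k4\min_t\|f_t\|^2 .$$

With probability at least $0.7$, we conclude that $P(\hat x)-P(x^*)$ is positive and at least $\frac1{80}P(0)\min_t\|f_t\|^2$. Lemma 4 now gives the theorem in this case.

**Step 5: large $\kappa$.** If $\kappa>\kappa'=\delta^2n^3/100$, take the instance for $\kappa'$ and multiply $V$ by $\sqrt{\kappa'/\kappa}$. After rescaling $x$, this is the same problem. An algorithm with fewer than $n$ products needs work at most $n^2$. So the bound for $\kappa'$ is a positive constant times $P(0)$, which suffices. ∎

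From here on constants are universal. The upper bound in Theorem 2 needs a preconditioner that can be built from small batches. For a subspace $\mathcal B\subseteq\mathbb R^n$, put

$$G_{\mathcal B}=\mathrm{Id}+V^\top\Pi_{\mathcal B}V .$$

Update products on a spanning set of $\mathcal B$ determine $\Pi_{\mathcal B}V$, and hence $G_{\mathcal B}$.

**Lemma 5.** *There is a constant $C_0$ with the following property. Split the rows of any $V$ with $\|v_i\|\le1$ into $p$ groups of size at most $m$, and let $C_0p\le r\le m$. For each group draw $r$ independent standard Gaussian vectors supported on it, and let $\mathcal B$ be the span of all of them. With probability at least $0.95$,*

$$V^\top V\preceq400\,(m/r)\,G_{\mathcal B}.$$

*Proof.* Let $V_g$ hold the rows of group $g$, let $S_g$ hold its Gaussian vectors as columns, and let $S$ be the block-diagonal matrix of the $S_g$. Put

$$\mathcal X=\big\{x:\|Vx\|\le1,\ \|x\|\le\tfrac1{20}\sqrt{r/m}\big\}.$$

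For a nonnegative unit vector $w\in\mathbb R^p$, define

$$R_w=\sup_{x\in\mathcal X}\ \sum_gw_g\Big(\sqrt{2/\pi}\,\|V_gx\|-\frac1r\|S_g^\top V_gx\|_1\Big).$$

The process inside the supremum is centered. Symmetrization and the contraction inequality give

$$\mathbb ER_w\le2\sup_{x\in\mathcal X}\|x\|\Big(\sum_gw_g^2\|V_g\|_F^2/r\Big)^{1/2}\le0.1 .$$

Moreover, $R_w$ is $r^{-1/2}$-Lipschitz in the Gaussian entries, so $\Pr[R_w>0.2]\le\exp(-r/200)$. Also $\Pr[\|S\|>3\sqrt m]\le p\exp(-m/2)$. Take a $1/2$-net of the vectors $w$, of size at most $5^p$. For large $C_0$, with probability at least $0.95$, we have $\|S\|\le3\sqrt m$ and $R_w\le0.2$ throughout the net.

Let $\|Vx\|=1$. If $x\notin\mathcal X$, then $\|x\|^2\ge r/(400m)$, as required. Otherwise some $w$ in the net has $\sum_gw_g\|V_gx\|\ge7/8$, and

$$0.49\le\frac1r\sum_gw_g\|S_g^\top V_gx\|_1\le\frac{\|S^\top Vx\|}{\sqrt r}\le3\sqrt{\frac mr}\,\|\Pi_{\mathcal B}Vx\| .$$

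Again $x^\top G_{\mathcal B}x\ge r/(400m)$. ∎

We also use the following result (Allen-Zhu, 2018, Sections 1.2 and 5). Let $F=\frac1n\sum_iF_i$ be $L$-smooth, where each $F_i$ is convex and $L_i$-smooth. Let $\bar L$ be the average of the $L_i$, and let $\psi$ be $\lambda$-strongly convex. Katyusha with batch size $m$ reduces the expected sub-optimality of $F+\psi$ by a factor $\epsilon$ using

$$O\Big(\big(n+m\sqrt{L/\lambda}+\sqrt{n\bar L/\lambda}\big)\log(1/\epsilon)\Big) \tag{10}$$

gradients of the $F_i$. It uses them only in full gradients and in weighted sums over batches of size $m$.

**Proof of Theorem 2.**

**Step 1: lower bound.** We have $T^*\ge1$, since without a call the sign of $V$ is unknown. Let $C=C(1/2)$ from Theorem 1 and $\epsilon_0=C^{-2}$.

Take an integer $n'$ with $C\le n'\le n/(2C)$. Given a problem with $n'$ examples, repeat each one $\lfloor n/n'\rfloor$ times and pad with zero examples. The resulting objective is a multiple of the original objective with a parameter $\kappa'\in[\kappa/2,\kappa]$. Each iteration can be simulated with $2s$ products and work $\min\{m,n'\}$. By Theorem 1,

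$$2sT^*>n'/2\qquad\text{or}\qquad T^*\min\{m,n'\}\ge\sqrt{n'\kappa'}\,\ell/(2C).$$

For a real $\nu\in[1,n]$ apply this with $n'=\lfloor\nu/(2C)\rfloor$, or use $T^*\ge1$ if that number is below $C$. We obtain

$$T^*=\Omega\left(\min\left\{\frac\nu s,\ \frac{\sqrt{\nu\kappa}\,\ell}{\min\{m,\nu\}}\right\}\right).$$

The choices $\nu=n$ and $\nu=\min\{n,(s^2\kappa\ell^2)^{1/3}\}$ together give the lower bound.

**Step 2: the preconditioner.** Reading all rows takes $\lceil n/s\rceil$ iterations, so it remains to attain the second term of the minimum. Put

$$p=\lceil n/m\rceil,\qquad \nu=\min\{(s^2\kappa\ell^2)^{1/3},\ m^2/n\}\le m .$$

We claim that $O(p+\nu/s)$ iterations yield, with probability at least $0.9$, a subspace $\mathcal B$ with

$$V^\top V/n\preceq O(1/\nu)\,G_{\mathcal B}. \tag{11}$$

If $\nu\le C_0$, take $\mathcal B=\{0\}$. If $\nu\ge C_0p^2$, apply Lemma 5 with $r=\lceil\nu/p\rceil$, which takes $p\lceil r/s\rceil$ iterations.

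In the remaining case $m\ge C_0$, $n\le m^2$, and $\nu^3\le C_0p^2(m^2/n)^2\le4C_0m^2$. Hence $j=\lceil8\log(100n)\rceil$ is $O(m/\nu)$. Form a batch $I$ by keeping each row independently with probability $m/(2n)$. For large $C_0$ we have $|I|\le m$ with probability at least $0.99$.

We use the matrix Chernoff bound (Tropp, 2012) in the following form. If independent positive semidefinite matrices of dimension at most $n$ have norms at most $1/j$ and their sum has mean $\mathrm{Id}$, then the sum dominates $\mathrm{Id}/2$ with probability at least $1-n\exp(-j/8)$. Apply it on the row space of $V$ to the matrices $1[i\in I]\,v_iv_i^\top$ and $j$ copies of $\mathrm{Id}$, normalized by the mean of their sum. With probability at least $0.99$,

$$V^\top V/n\preceq\frac4m\big(V_I^\top V_I+j\,\mathrm{Id}\big).$$

Lemma 5 for $V_I$, with one group and $r=\lceil\nu\rceil$, now gives (11).

**Step 3: the solver.** Let $\tilde V=V-\Pi_{\mathcal B}V$ have rows $\tilde v_i$, and let $\tilde y=y-\Pi_{\mathcal B}y$. Then $P=F+\psi$ with

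$$F_i(x)=\tfrac12(x^\top\tilde v_i-\tilde y_i)^2,\qquad \psi(x)=\frac1{2n}\|\Pi_{\mathcal B}(Vx-y)\|^2+\frac\lambda2\|x\|^2 .$$

The function $\psi$ is known. Change variables by $G_{\mathcal B}^{1/2}$. In the new variables:

- $\psi$ is $\lambda$-strongly convex, because $\lambda\le1/n$;
- $F_i$ is $L_i$-smooth with the known constant $L_i=2+2\|(\Pi_{\mathcal B}V)_i\|^2$, so $\bar L\le4$;
- $F$ is $O(1/\nu)$-smooth, by (11).

Since $V-\tilde V$ is known, a weighted batch sum of gradient differences costs one iteration, and a full gradient costs $p$ iterations. Apply (10) with accuracy $\epsilon/10$, followed by Markov's inequality. The method is $\epsilon$-accurate with probability at least $0.8$ after

$$O\Big(\frac\nu s+\sqrt{\frac\kappa\nu}\,\ell+\frac{\sqrt{n\kappa}\,\ell}m\Big)=O\Big(\Big(\frac{\kappa\ell^2}s\Big)^{1/3}+\frac{\sqrt{n\kappa}\,\ell}m\Big)$$

iterations. ∎

## 5 Discussion and Related Work

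We have determined how far the iteration bound of ASDCA can be improved for ridge regression by methods that access the data as it does. For $\lambda=1/n$ and fixed accuracy, the bound $n/\sqrt m$ can be lowered to $n/m+n^{1/3}$ and no further.

The finite-sum lower bounds of Woodworth and Srebro (2016) and Lan and Zhou (2018) use components of high rank, which are not losses of linear predictors. Arjevani and Shamir (2016) obtained the same order for linear predictors, but only for linear iterative methods whose parameters do not depend on the oracle answers. This excludes greedy and adaptive rules of the kind studied by Nutini et al. (2015), Csiba et al. (2015) and Lu et al. (2018). Theorem 1 instead limits the number of products, and this limit cannot be raised to $n$.

Our proof belongs to the line of work on matrix–vector complexity. Braverman et al. (2020) used the conditional law of a Schur complement of a Wishart matrix. Dereziński, Epperly and Meyer (2026) proved the sharp dependence on condition number and accuracy in high dimension. They also used the conditional Haar property to bound one-sided algorithms. See also Shamir (2026) and Chen et al. (2026). The standard matrix–vector model charges dense and sparse products equally, so it corresponds to $m=n$ and does not give the factor $n/m$.

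The elimination in Lemma 1 is the classical feedback reduction of a contraction. Its use for Haar matrices appears in Neretin (2002). Our additions are the control of this reduction through $(1-\delta)n$ adaptive two-sided products, and Lemma 3, which converts batch size into progress.

The exponent $1/3$ is known for full batches. It follows from the behavior of conjugate gradients with few large eigenvalues (Axelsson and Lindskog, 1986), and Liu et al. (2023) study it for Hessians of bounded trace. Combining a sketched preconditioner with variance reduction is due to Gonen et al. (2016); see also Musco et al. (2018). Block-diagonal sketches were studied by Srinivasa et al. (2020). Our upper bound assembles these ideas so that they fit the batch budget without logarithmic loss.

Our results have three limitations. They do not treat $\kappa<n$. They do not cover other access to the data, such as exact row norms or local solvers that use the Gram matrix of a batch, unless that access is paid for in products. Finally, we have not optimized $C(\delta)$, and it remains open how the work falls to $n$ as the number of products approaches $n$.
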